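\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\BA}{\Box_{*}}
\newcommand{\BF}{\Box_{F}}
\newcommand{\BP}{\Box_{P}}
\newcommand{\Ops}{\mathcal O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HORN}{\mathrm{HORN}}
\newcommand{\KROM}{\mathrm{KROM}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Avoid}{\mathrm{Avoid}}

\title{A Polarity Dichotomy for Horn Backdoors\\ in Linear Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider satisfiability for clausal linear temporal logic over the integers, with the operator \emph{always} and the directed operators \emph{always in the future} and \emph{always in the past}. The parameter is the size $k$ of a strong backdoor into Horn formulas. Meier, Ordyniak, Ramanujan and Schindler proved fixed-parameter tractability when only \emph{always} is used, and left the case of a single directed operator open. We classify all 64 target classes obtained by prescribing which operators may occur in the bodies and which in the heads of Horn clauses. Backdoor variables may carry any operator. If directed operators are admitted on at most one side, the problem is in FPT. Otherwise it is NP-complete already for $k=1$, and this settles the open case. Our algorithms are single, double or triple exponential in $k$, depending on the class. Under the Satisfiability Hypothesis of Stearns and Hunt, each of these dependencies is essentially optimal.
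\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) has served as a specification language for programs since the work of Pnueli~\cite{Pnueli}. Its clausal presentations go back to the separated normal form of Fisher~\cite{Fisher}. This paper concerns clausal formulas over $(\Z,<)$ built with three unnested operators: $\BA$ (always), $\BF$ (always in the future) and $\BP$ (always in the past). We call the last two \emph{directed}.

Satisfiability is PSPACE-complete for full LTL~\cite{SC}, and drops to NP for box operators~\cite{ON}. Artale et al.~\cite{AKRZ} determined the complexity of the clausal fragments. In particular, they showed that Horn formulas with all three box operators can be decided in polynomial time.

Parameterised complexity~\cite{DF} allows one to ask whether such an algorithm survives a small departure from the tractable class. A standard measure of the departure is the size of a \emph{strong backdoor}, a set of variables all of whose assignments lead into the class~\cite{GS}. Meier, Ordyniak, Ramanujan and Schindler~\cite{MORS16,MORS19} transferred this notion to LTL. They showed that Horn and Krom backdoors can be detected in FPT time, and obtained the following results on deciding satisfiability with a backdoor of size $k$.
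\begin{itemize}
\item For Horn backdoors and the operator $\BA$ alone, the problem is in FPT. The dependence on the parameter is $2^{2^k+O(k)}$.
\item For Horn backdoors and both directed operators, it is NP-hard for $k=4$.
\item For Krom backdoors and $\BA$ alone, it is NP-hard for $k=2$.
\end{itemize}
Horn backdoors with just one directed operator were left open in~\cite{MORS16} as a candidate for an FPT result. We know of no later solution.

We strengthen all three results and close the open case. The border of tractability turns out to depend on the \emph{polarity} of the directed operators. Theorem~\ref{thm:main} shows that evaluation is in FPT for formulas using all three operators, provided that outside the backdoor the directed operators occur only negatively or only positively. There is no restriction on $\BA$ or on the operators applied to backdoor variables, so this contains the FPT theorem of Meier et al. Once directed operators may occur with both polarities, a backdoor of size one gives NP-hardness, even if $\BF$ is the only operator. Size one also suffices for Krom backdoors with $\BA$. Finally, we determine the parameter dependence in every tractable case, up to an arbitrarily small change in the top exponent and assuming the Satisfiability Hypothesis. Under this hypothesis the double exponential of Meier et al.\ is unavoidable, and two of our classes need a triple exponential.

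The algorithms view a model as a word over the assignments of the backdoor. Negative directed operators allow us to stretch this word into one of few canonical shapes. Positive ones allow us to shrink it to a \emph{subsequence cover}, a notion due to Charalampopoulos et al.~\cite{CPRRWZ}. With both polarities one can prescribe subsequences and forbid others. This is a form of the consistent supersequence problem, whose hardness over a binary alphabet was studied by Middendorf~\cite{Middendorf}.

\section{Preliminaries}

\paragraph{Parameterised Complexity.}
We write $O^*(f(k))$ for $f(k)$ times a polynomial in the input length. A problem is in FPT if it can be solved in time $O^*(f(k))$ for a computable $f$. A problem in NP that is NP-hard for a fixed value of $k$ is paraNP-complete. The \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH} states that for no $\varepsilon>0$ can CNF-SAT on inputs of length $\Lambda$ be solved in time $O(2^{\Lambda^{1-\varepsilon}})$. As proposed in~\cite{ETH}, we use it in place of the Exponential Time Hypothesis, whose refutation has been announced.

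\paragraph{Temporal Logic.}
Let $\Ops=\{\BA,\BF,\BP\}$. An \emph{atom} is a variable $v$ or a \emph{boxed} atom $Ov$ with $O\in\Ops$. For a set $Y$ of variables, the \emph{$Y$-atoms} are the atoms whose variable lies in $Y$. A \emph{clause} is a disjunction of distinct literals, i.e., of atoms and negated atoms. The negated atoms form its \emph{body}, and the others are its \emph{heads}. A clause is \emph{Horn} if it has at most one head, and \emph{Krom} if it has at most two literals. As in~\cite{AKRZ,MORS16}, a \emph{formula} has the form $\phi=\Psi\land\BA\Phi$, where $\Psi$ is a set of variables and $\Phi$ is a set of clauses. The outer $\BA$ does not count as a use of that operator.

Let $V$ be the set of variables of $\phi$. A \emph{valuation} is a subset of $V$, and an \emph{interpretation} is a sequence $(M_t)_{t\in\Z}$ of valuations. At time $t$, the atom $v$ holds if $v\in M_t$. The atoms $\BF v$, $\BP v$ and $\BA v$ hold at $t$ if $v$ holds at all $t'>t$, at all $t'<t$, and at all $t'\in\Z$, respectively. The \emph{type} of $t$ is the set of atoms that hold at $t$. A set of atoms is \emph{good} if it satisfies $\Phi$ propositionally. A \emph{model} is an interpretation with $\Psi\subseteq M_0$ all of whose types are good.

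Reversing time exchanges $\BF$ and $\BP$, so every statement has a mirror image. Satisfiability is in NP. It is in P if all clauses are Horn, and also if all clauses are Krom and only $\BA$ is used~\cite[Table~1]{AKRZ}.

\paragraph{Words.}
An \emph{embedding} of a word $c$ into a word $u$ is a strictly increasing, letter-preserving map from the positions of $c$ to those of $u$. We call $c$ an \emph{s-cover} of a non-empty word $u$ if every position of $u$ lies in the image of some embedding of $c$~\cite{CPRRWZ}.

\section{Introduction of polarities for Horn backdoors}

An assignment $\theta$ of the $X$-atoms is \emph{consistent} if $\theta(\BA x)=1$ implies $\theta(x)=\theta(\BF x)=\theta(\BP x)=1$ for every $x\in X$. The \emph{reduct} $\Phi[\theta]$ is the set of clauses not satisfied by $\theta$, with their literals over $X$ removed.

\begin{definition}[\cite{MORS16}]
Let $\mathcal C$ be a class of clauses. A set $X\subseteq V$ is a \emph{(strong) $\mathcal C$-backdoor} of $\phi$ if $\Phi[\theta]\subseteq\mathcal C$ for every consistent assignment $\theta$ of the $X$-atoms.
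\end{definition}

For $B,H\subseteq\Ops$, let $\HORN(B,H)$ be the class of Horn clauses that use only operators from $B$ in the body and only operators from $H$ in the head. Unboxed variables are allowed on both sides.

\begin{description}
\item[Problem:] $\Eval(B,H)$.
\item[Input:] A formula $\phi$, which may use all operators, and a $\HORN(B,H)$-backdoor $X$.
\item[Parameter:] $k=|X|$.
\item[Question:] Does $\phi$ have a model?
\end{description}

For $\mathcal Q\subseteq\Ops$, the problem $\Eval^{\mathcal Q}(\HORN)$ of Meier et al.\ is $\Eval(\mathcal Q,\mathcal Q)$ restricted to formulas that use only operators from $\mathcal Q$. Their problem $\Eval^{\mathcal Q}(\KROM)$ is defined in the same way with Krom backdoors.

\begin{theorem}\label{thm:main}
Let $B,H\subseteq\Ops$. If both $B$ and $H$ contain a directed operator, then $\Eval(B,H)$ is NP-complete for $k=1$. Otherwise it is in FPT, and one of the following cases applies. The problem is solvable in time $O^*(f(k))$. Assuming SH, it is not solvable in time $O^*(g(k))$ for any $0<\varepsilon<1$.
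\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llll}\toprule
 & case & $f(k)$ & $g(k)$\\\midrule
(a) & $B=H=\emptyset$ & $2^{O(k)}$ & $2^{k^{1-\varepsilon}}$\\
(b) & exactly one of $B,H$ is empty & $2^{O(k^2)}$ & $2^{k^{2-\varepsilon}}$\\
(c) & $B,H\neq\emptyset$, and (d) does not apply & $2^{O(k^22^k)}$ & $2^{2^{(1-\varepsilon)k}}$\\
(d) & $B=\{\BA\}$ and $\BF,\BP\in H$ & $2^{2^{O(k2^k)}}$ & $2^{2^{2^{(1-\varepsilon)k}}}$\\\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The algorithms are given in Theorems~\ref{thm:cd} and~\ref{thm:ab}, the NP-hardness in Theorem~\ref{thm:hard}, and the remaining lower bounds in Theorem~\ref{thm:lower}.

\section{Backdoor set detection}

Detection needs only a small change to the vertex cover argument of~\cite{MORS16}. Call a clause \emph{trivial} if it contains complementary literals, or contains $\neg\BA x$ together with one of $x$, $\BF x$, $\BP x$. Such a clause holds at every time. As in~\cite{MORS16}, we delete all trivial clauses beforehand.

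\begin{observation}\label{obs:del}
A set $X$ is a $\HORN(B,H)$-backdoor if and only if every clause of $\Phi$ belongs to $\HORN(B,H)$ after its literals over $X$ are removed.
\end{observation}
\begin{proof}
The condition is clearly sufficient. For necessity, take a clause $K$. Make true exactly the $X$-atoms in the body of $K$ and all atoms over those $x\in X$ for which $\BA x$ is in the body. This assignment is consistent. Since $K$ is not trivial, it falsifies all literals of $K$ over $X$.
\end{proof}

\begin{theorem}\label{thm:detect}
For all $B,H\subseteq\Ops$, a $\HORN(B,H)$-backdoor of size at most $k$ can be found in time $O^*(2^k)$ if one exists.
\end{theorem}
\begin{proof}
Define a graph on $V$. For any two heads of the same clause, join their variables; this may create a loop. Also put a loop on $v$ if $Ov$ occurs in a body with $O\notin B$, or as a head with $O\notin H$. By Observation~\ref{obs:del} the backdoors are exactly the vertex covers of this graph. We find one by branching on uncovered edges.
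\end{proof}

Hence the running times in Theorem~\ref{thm:main} remain valid when the backdoor is not supplied.

\section{Backdoor set evaluation}

A \emph{letter} is a subset of $X$. The letter of a valuation $W$ is $W\cap X$, and the \emph{trace} of a sequence of valuations is the sequence of their letters.

In Sections~\ref{sec:lasso}--\ref{sec:single} we fix an instance of $\Eval(B,H)$ and assume $\Psi=\emptyset$. To achieve this, add a fresh variable $s$ to $X$ and replace $\Psi$ by the clauses $\neg\BA s$ and $s\lor v$ for $v\in\Psi$. This preserves satisfiability, since interpretations can be shifted, and increases $k$ by one. Put $n=|V|$ and $q=2^k$.

\subsection{Lasso models}\label{sec:lasso}

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item[(i)] The intersection of a non-empty family of good sets that agree on the $X$-atoms is good.
\item[(ii)] A good set stays good if we add atoms $Ov$ with $v\notin X$, $O\notin B$, and remove atoms $Ov$ with $v\notin X$, $O\notin H$.
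\end{enumerate}
\end{lemma}
\begin{proof}
We use Observation~\ref{obs:del}. In (i), a clause is either satisfied by a literal over $X$ in all the sets, or its Horn remainder is satisfied by all of them. Horn clauses are preserved under intersection. In (ii), the added atoms occur in no body and the removed atoms are not heads.
\end{proof}

A \emph{lasso} $(L,C,R)$ consists of three non-empty finite sequences of valuations. It stands for the interpretation $\cdots LLCRR\cdots$, and its \emph{pattern} is the triple of the three traces. For $Y\subseteq V$, an entry of a finite sequence is \emph{$Y$-essential} if it is the first entry, or if for some $y\in Y$ it is the first or the last entry that omits $y$. There are at most $2|Y|+1$ such entries. Keeping only essential entries is the usual small-model argument for box operators, cf.~\cite{ON,AKRZ}.

\begin{lemma}\label{lem:thin}
Delete from $L$, $C$ and $R$ some entries that are not $Y$-essential in their sequence. At every remaining time, the $Y$-atoms keep their values and no atom changes from true to false.
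\end{lemma}
\begin{proof}
Deleting times cannot falsify an atom. Suppose that $y\in Y$ fails at a time $t'>t$, where $t$ remains. The last failure of $y$ in the copy of $L$, $C$ or $R$ containing $t'$ remains, and it is later than $t$. So $\BF y$ stays false at $t$. The arguments for $\BP y$ and $\BA y$ are the same.
\end{proof}

\begin{lemma}\label{lem:lasso}
If $\phi$ is satisfiable, then it has a lasso model with $|L|,|R|\le q$ and $|L|,|C|,|R|\le 2n+1$.
\end{lemma}
\begin{proof}
In a model $M$, each boxed atom changes its value at most once. Choose $T>0$ such that all boxed atoms are constant on $[T,\infty)$ and on $(-\infty,-T]$. For each letter $a$ occurring after $T$, let $W_a$ be the intersection of all $M_t$ with $t>T$ and letter $a$. Let $R$ list the sets $W_a$, and replace everything after $T$ by $RR\cdots$.

The set of variables that hold at all times after $T$ is unchanged. So the types up to time $T$ are unchanged too. At each new time, every boxed atom has the value that it has at $T$. This is immediate for $\BA v$ and $\BF v$, and also for $\BP v$ if it is false at $T$. If $\BP v$ is true at $T$, then it is true at all later times of $M$, so $v$ holds everywhere in both interpretations. The type of a new time with valuation $W_a$ is therefore the intersection of the old types with letter $a$ after $T$. It is good by Lemma~\ref{lem:good}(i).

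Treat the times before $-T$ symmetrically to obtain $L$, and let $C=M_{-T}\cdots M_T$. Finally, delete all entries that are not $V$-essential and apply Lemma~\ref{lem:thin}.
\end{proof}

Once the pattern is known, the remaining task is a propositional Horn problem. Similar unfoldings are used in~\cite{AKRZ,MORS16}.

\begin{lemma}\label{lem:test}
Given a pattern, one can decide whether it is the pattern of a lasso model in time polynomial in its length and in $|\phi|$.
\end{lemma}
\begin{proof}
Consider the window $LLCRR$. Every further copy of $L$ or $R$ repeats the types of the outermost copy in the window. For a time $t$ of the window, let $e(t)$ be its entry in $L$, $C$ or $R$. Let $E_O(t)$ be the set of entries occurring at the times of $\Z$ over which $O$ quantifies at $t$. The pattern determines these sets, and also the consistent assignment $\theta_t$ of the $X$-atoms at $t$.

For $v\notin X$, introduce a variable $v^e$ for each entry $e$, and variables $(Ov)^t$. For each $t$ in the window, take the following clauses:
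\begin{itemize}
\item the reduct $\Phi[\theta_t]$, with $v$ renamed to $v^{e(t)}$ and $Ov$ renamed to $(Ov)^t$;
\item the clauses expressing $(Ov)^t\leftrightarrow\bigwedge_{e\in E_O(t)}v^e$.
\end{itemize}
All of them are Horn, and their solutions correspond exactly to the lasso models with the given pattern.
\end{proof}

\subsection{Directed operators with one polarity}

We now show that few patterns need to be tested. A \emph{segment} of a lasso is a maximal non-empty factor of $C$ without $X$-essential entries of $C$. There are at most $2k+1$ segments. We write $\bigcap U$ for the intersection of the valuations in a sequence $U$.

\begin{lemma}\label{lem:segment}
Replace a segment $U$ by a non-empty sequence $U'$ with $\bigcap U'=\bigcap U$. Then the types of all times outside the segment are unchanged, $U'$ is a segment of the new lasso, and the other segments stay the same. Moreover, all times of $U$ in the old lasso and of $U'$ in the new one agree on the boxed $X$-atoms and on all atoms $\BA v$.
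\end{lemma}
\begin{proof}
The types outside $U$ and the atoms $\BA v$ depend on $U$ only through $\bigcap U$. Let $x\in X$. If $x\notin\bigcap U$, then essential entries on both sides of $U$ omit $x$. In this case all boxed atoms over $x$ are false throughout $U$ and $U'$, and $x$ makes no entry of $U'$ essential. If $x\in\bigcap U$, then $x$ holds throughout $U$ and $U'$, so its boxed atoms are determined by the times outside.
\end{proof}

We begin with negative directed operators. For a word $\alpha=a_1\cdots a_r$ without repeated letters, put
\[
\rho(\alpha)=(a_1)^{2n+1}(a_1a_2)^{2n+1}\cdots(a_1\cdots a_r)^{2n+1}.
\]

\begin{lemma}\label{lem:stretch}
Let $H\subseteq\{\BA\}$, and let $U$ be a segment of a lasso model with trace $u$ and $|u|\le 2n+1$. Let $\alpha$ and $\beta$ list the letters of $u$ and of its reverse $u^{\mathrm{rev}}$, respectively, in order of first occurrence. Then $U$ can be replaced by a segment with trace $\rho(\alpha)\rho(\beta)^{\mathrm{rev}}$ so that the result is a model.
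\end{lemma}
\begin{proof}
We define a letter-preserving map $h$ from the positions of $\rho(\alpha)$ to those of $u$. Read $\rho(\alpha)$ from left to right, keeping a counter $p$ that starts at $0$. If $p<|u|$ and the current letter is $u_{p+1}$, increase $p$ and map the current position to $p$. Otherwise map it to some position at most $p$ with the same letter.

To see that this is possible, let $p_i$ be the first position of $a_i$ in $u$, and let $p_{r+1}=|u|+1$. We show by induction that $p=p_i-1$ when the factor $(a_1\cdots a_i)^{2n+1}$ begins. This holds for $i=1$. If it holds for $i$, then $a_1,\dots,a_{i-1}$ are available at positions at most $p$, and the first $a_i$ that is read moves the counter to $p_i$. So $h$ is defined on this factor. While $p<p_{i+1}-1$ we have $u_{p+1}\in\{a_1,\dots,a_i\}$, so every round $a_1\cdots a_i$ increases $p$. The counter cannot pass $p_{i+1}-1$ within this factor. Since $|u|\le2n+1$, it ends at exactly this value.

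It follows that $h$ is onto. By construction, every position smaller than $h(j)$ is the image of a position smaller than $j$. Define $h$ on the second half $\rho(\beta)^{\mathrm{rev}}$ symmetrically, and put $U'_j=U_{h(j)}$. Then $\bigcap U'=\bigcap U$.

For any position $j$ of $U'$, every entry of $U$ before $h(j)$ has a copy before $j$. We have just seen this for $j$ in the first half. For $j$ in the second half it holds because the first half contains copies of all entries. Symmetrically, every entry after $h(j)$ has a copy after $j$. Hence a directed atom that holds at $j$ in the new lasso held at $h(j)$ in the old one. By Lemma~\ref{lem:segment}, the new type arises from the old one by removing directed atoms over $V\setminus X$. It is good by Lemma~\ref{lem:good}(ii).
\end{proof}

For positive directed operators we merge times instead of copying them.

\begin{lemma}\label{lem:shrink}
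Let $B\subseteq\{\BA\}$, and let $U$ be a segment of a lasso model with trace $u$. In each of the following cases, $U$ can be replaced by a segment with trace $c$ so that the result is a model.
\begin{enumerate}
\item[(i)] The word $c$ is an s-cover of $u$.
\item[(ii)] $\BP\notin H$, and $c$ lists the letters of $u$ in order of first occurrence.
\end{enumerate}
\end{lemma}
\begin{proof}
For each position $j$ of $c$ we define a non-empty set $S_j$ of positions of $u$ with letter $c_j$. In case (i), let $S_j=\{e(j)\mid e\text{ embeds }c\text{ into }u\}$. In case (ii), let $S_j$ contain all positions with letter $c_j$. In both cases the sets $S_j$ cover $u$, and $\min S_j$ is strictly increasing in $j$. In case (i), so is $\max S_j$.

Put $U'_j=\bigcap_{t\in S_j}U_t$. Then $U'$ has trace $c$, and $\bigcap U'=\bigcap U$. Let $T_j$ be the intersection of the old types at the positions in $S_j$. It is good by Lemmas~\ref{lem:segment} and~\ref{lem:good}(i). By Lemma~\ref{lem:segment}, the new type $T'_j$ at $j$ can differ from $T_j$ only in directed atoms over $V\setminus X$.

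Suppose $\BF v\in T_j$. Then $v$ held at all times after $\min S_j$. So it lies in $U'_{j'}$ for all $j'>j$ and holds after the segment, which gives $\BF v\in T'_j$. In case (i), the maxima show in the same way that $\BP v\in T_j$ implies $\BP v\in T'_j$. In case (ii), atoms $\BP v$ may be lost, but $\BP\notin H$. In both cases $T'_j$ is good by Lemma~\ref{lem:good}(ii).
\end{proof}

Charalampopoulos et al.~\cite{CPRRWZ} showed that long words have shorter s-covers. A crude form of their bound is enough here, and we include a proof along their lines.

\begin{lemma}[cf.~\cite{CPRRWZ}]\label{lem:cover}
Every word $u$ with at most $q$ distinct letters and $|u|\ge 4^q q!$ has an s-cover shorter than $u$.
\end{lemma}
\begin{proof}
We use induction on $q$. The case $q=0$ is vacuous. Split $u$ into $4q$ blocks of length at least $4^{q-1}(q-1)!$. If a block has fewer than $q$ distinct letters, replace it by a shorter s-cover. The result is a shorter s-cover of $u$.

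Otherwise every block contains all $q$ letters. Let $\alpha$ and $\beta$ list them in order of first and of last occurrence in $u$. Consider a position $t$ in the first $2q$ blocks, with letter $\alpha_i$. Map $\alpha_1,\dots,\alpha_{i-1}$ to their first occurrences and $\alpha_i$ to $t$. Map the remaining letters of $\alpha\beta$ into the last $2q$ blocks, at most one to a block. This embeds $\alpha\beta$ and covers $t$. Positions in the last $2q$ blocks are covered symmetrically, using $\beta$. So $\alpha\beta$ is an s-cover of length $2q<|u|$.
\end{proof}

\begin{theorem}\label{thm:cd}
If $H\subseteq\{\BA\}$, or if $B\subseteq\{\BA\}$ and $H$ contains at most one directed operator, then $\Eval(B,H)$ is solvable in time $O^*(2^{O(k^22^k)})$. If $B\subseteq\{\BA\}$ and $H$ is arbitrary, it is solvable in time $O^*(2^{2^{O(k2^k)}})$.
\end{theorem}
\begin{proof}
We list a family of patterns and apply Lemma~\ref{lem:test} to each. It remains to find a small family that contains the pattern of a model whenever $\phi$ is satisfiable. Start with the model from Lemma~\ref{lem:lasso} and modify its segments one after another.

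If $H\subseteq\{\BA\}$, apply Lemma~\ref{lem:stretch}. If $B\subseteq\{\BA\}$ and $H$ misses a directed operator, apply Lemma~\ref{lem:shrink}(ii) or its mirror image. In both cases the resulting pattern is described by $O(k)$ words of length at most $q$: the traces of $L$ and $R$, the letters of the essential entries of $C$, and at most two words for each segment. This gives $(q+1)^{O(kq)}=2^{O(k^22^k)}$ patterns, each of length $O((k+1)q^2n)$.

If $B\subseteq\{\BA\}$ and $H$ is arbitrary, apply Lemmas~\ref{lem:cover} and~\ref{lem:shrink}(i) until all segments are shorter than $4^qq!$. The pattern then has length $2^{O(k2^k)}$, and there are $2^{2^{O(k2^k)}}$ such patterns.
\end{proof}

\subsection{Operators on at most one side}\label{sec:single}

If $\BA$ is also confined to one side, the dependence on $k$ drops to a single exponential.

\begin{theorem}\label{thm:ab}
If $B=\emptyset$ or $H=\emptyset$, then $\Eval(B,H)$ is solvable in time $O^*(2^{O(k^2)})$. If both are empty, it is solvable in time $O^*(2^{O(k)})$.
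\end{theorem}
\begin{proof}
A \emph{skeleton} is a pattern whose three words have length at most $2k+1$. There are $2^{O(k^2)}$ skeletons.

\emph{The case $B=\emptyset$.} Delete from a lasso model all entries that are not $X$-essential. By Lemmas~\ref{lem:thin} and~\ref{lem:good}(ii) the result is a model, and its pattern is a skeleton. So it suffices to test all skeletons with Lemma~\ref{lem:test}.

\emph{The case $H=\emptyset$.} Fix a skeleton, and consider the gap after a position in one of its three words. A letter $a$ is \emph{neutral} for this gap if each $x\in X\setminus a$ is omitted by a letter of that word before the gap and by one after it. Insert into every gap $2n+1$ copies of a list of all its neutral letters. We call the inserted positions \emph{optional}. None of them is $X$-essential in the padded pattern.

Suppose $\phi$ is satisfiable. Take the model from Lemma~\ref{lem:lasso} and the skeleton formed by its $X$-essential entries. The letter of any other entry is neutral for the gap in which it lies. Hence the pattern of the model arises from this padded skeleton by deleting optional positions.

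We test all choices of deletions at once. Take the Horn formula from Lemma~\ref{lem:test} for the padded skeleton. For each optional entry $e$, add a variable $d^e$ and the clauses $d^e\to v^e$ for all $v\notin X$. At each time $t$ with $e(t)=e$, add $d^e$ as the head of every clause of $\Phi[\theta_t]$ that has no head. The formula is still Horn.

A solution describes a lasso in which every time has a good type, except possibly the times of entries with $d^e=1$. These entries contain $V\setminus X$, so deleting them does not change any atom over $V\setminus X$ at the other times. By Lemma~\ref{lem:thin} it does not change the $X$-atoms either. Thus a model remains.

Conversely, take a lasso model whose pattern arises by deleting optional positions. Reinsert each missing entry $e$, with its letter $a$, as $a\cup(V\setminus X)$. Set $d^e=1$ for exactly these entries. For the same two reasons, the types of the old times are unchanged. Since $H=\emptyset$, at a reinserted time every clause of the modified reduct has a head $v^e$ or $d^e$, and this head is true. So we have a solution. One Horn test for each skeleton therefore decides satisfiability.

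\emph{The case $B=H=\emptyset$.} For $P,a,F\subseteq X$, consider the consistent assignment in which $\BP x$, $x$, $\BF x$ and $\BA x$ are true exactly for $x$ in $P$, $a$, $F$ and $P\cap a\cap F$, respectively. Call $(P,a,F)$ \emph{admissible} if the corresponding reduct is satisfiable. The reducts are Horn and contain no operators. Hence $\phi$ is satisfiable if and only if there is a trace $(w_t)_{t\in\Z}$ for which all triples $(\bigcap_{t'<t}w_{t'},\,w_t,\,\bigcap_{t'>t}w_{t'})$ are admissible.

Build a directed graph on pairs of subsets of $X$. Each admissible triple $(P,a,F)$ gives an edge labelled $a$ from $(P,a\cap F)$ to $(P\cap a,F)$. A vertex $(P,F)$ with at least one loop is \emph{initial} if the labels of its loops have intersection $P$, and \emph{final} if they have intersection $F$. Note that these labels always contain $P\cup F$.

A trace as above gives a walk through the vertices $(\bigcap_{t'<t}w_{t'},\bigcap_{t'\ge t}w_{t'})$. Both components are monotone in $t$. So the walk stays at one vertex in the far past, which is initial, and at one vertex in the far future, which is final. Conversely, take a path from an initial to a final vertex. Extend it at each end by repeating all loops of the end vertex periodically. At every vertex of this walk, the first component is the intersection of all earlier labels and the second is the intersection of all later labels. So the labels form a trace as required. The problem is thus reachability in a graph of size $2^{O(k)}$.
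\end{proof}

\subsection{Directed operators with both polarities}

From now on $\Psi$ may be non-empty. For a letter $a$, let $[a]$ be the conjunction of the $k$ literals over $X$ which says that the current letter is $a$. An implication with a conjunction on its right abbreviates one clause for each conjunct.

Positive directed operators can forbid subsequences. For sets $A_1,\dots,A_m$ of letters, let $\Avoid(A_1,\dots,A_m)$ consist of the following clauses over fresh variables $y_0,\dots,y_m$:
\[
y_0,\qquad \neg y_m,\qquad y_{i-1}\land[a]\to\BF y_i\quad(1\le i\le m,\ a\in A_i).
\]

\begin{lemma}\label{lem:avoid}
A trace $(w_t)_{t\in\Z}$ extends to a model of $\Avoid(A_1,\dots,A_m)$ if and only if there are no times $t_1<\dots<t_m$ with $w_{t_i}\in A_i$ for all $i$.
\end{lemma}
\begin{proof}
If such times exist, then by induction $y_i$ holds at all times after $t_i$, contradicting $\neg y_m$. If they do not exist, let $y_i$ hold at $t$ exactly when there are $t_1<\dots<t_i<t$ with letters in $A_1,\dots,A_i$. This satisfies all the clauses.
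\end{proof}

\begin{theorem}\label{thm:hard}
Let $O$ and $O'$ be directed operators, possibly equal. Then $\Eval(\{O'\},\{O\})$ is NP-complete for $k=1$. This holds even for formulas that use only $O$ and $O'$, apply no operator to the backdoor variable, and have only Krom clauses in their reducts.
\end{theorem}
\begin{proof}
Membership follows from~\cite{AKRZ}. For hardness we may assume $O=\BF$ by symmetry, and we reduce from 3-SAT. Let $\chi$ have the clauses $\lambda_{3j-2}\lor\lambda_{3j-1}\lor\lambda_{3j}$ for $1\le j\le m$, and put $N=3m$. Let $X=\{b\}$, and write $0$ and $1$ for the two letters. We use the following words.
\begin{itemize}
\item[(W1)] The \emph{required} words are $1^{N+1}$ and $1^{3j-2}\,0\,1^{N+1-3j}$ for $1\le j\le m$.
\item[(W2)] The \emph{forbidden} words are $1^{N+2}$ and $1^{i}\,0\,1^{i'-i}\,0\,1^{N+1-i'}$ for all $i<i'$ such that $\lambda_i$ and $\lambda_{i'}$ are complementary.
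\end{itemize}
A trace that contains $1^{N+1}$ and avoids $1^{N+2}$ as subsequences has exactly $N+1$ ones. In such a trace, call $i\in\{1,\dots,N\}$ \emph{selected} if there is a zero between the $i$th and the $(i+1)$st one. The required word for $j$ embeds exactly when one of $3j-2,3j-1,3j$ is selected. The forbidden word for $i,i'$ embeds exactly when both are selected. So a trace that contains all required words and no forbidden word exists if and only if one can select a literal from every clause without selecting complementary ones, i.e., if and only if $\chi$ is satisfiable. In that case the trace can be chosen with finitely many ones, and the required words embed between its first and its last one.

Put $\Psi=\{s\}$. The set $\Phi$ consists of the following clauses.
\begin{itemize}
\item[(C1)] For each forbidden word $a_1\cdots a_\ell$, the clauses $\Avoid(\{a_1\},\dots,\{a_\ell\})$.
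\item[(C2)] For each required word, write it as $a_1\cdots a_\ell$ if $O'=\BF$, and as $a_\ell\cdots a_1$ if $O'=\BP$. Take fresh variables $z_1,\dots,z_\ell$ and the clauses
\[
\neg s\lor\neg O'z_1,\qquad \neg z_i\to[a_i]\quad(1\le i\le\ell),\qquad O'z_{i+1}\to z_i\quad(1\le i<\ell).
\]
\end{itemize}
Removing the literals over $b$ leaves Krom clauses from $\HORN(\{O'\},\{O\})$.

Suppose that there is a model. Its trace avoids the forbidden words by Lemma~\ref{lem:avoid}. For $O'=\BF$, the clauses (C2) give times $0<t_1<\dots<t_\ell$ such that $z_i$ fails at $t_i$ and the letter there is $a_i$. For $O'=\BP$ they give such times $0>t_1>\dots>t_\ell$. So the trace contains all required words, and $\chi$ is satisfiable.

Conversely, suppose that $\chi$ is satisfiable. Shift the trace described above so that its ones lie at positive times if $O'=\BF$, and at negative times otherwise. Lemma~\ref{lem:avoid} takes care of (C1). Let $s$ hold only at $0$. For each required word, choose an embedding between the first and the last one, and let $z_i$ fail only at the image of $a_i$. This satisfies (C2).
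\end{proof}

For $O=O'$ this answers the question of Meier et al. It also lowers their backdoor size from four to one, which is optimal unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}\label{cor:open}
If $\mathcal Q$ contains a directed operator, then $\Eval^{\mathcal Q}(\HORN)$ is NP-complete for $k=1$. In particular, $\Eval^{\{\BF\}}(\HORN)$ and $\Eval^{\{\BP\}}(\HORN)$ are paraNP-complete.
\end{corollary}

The same threshold holds for Krom backdoors with the operator $\BA$ alone.

\begin{theorem}\label{thm:krom}
$\Eval^{\{\BA\}}(\KROM)$ is NP-complete for $k=1$.
\end{theorem}
\begin{proof}
Membership again follows from~\cite{AKRZ}. For a literal $\lambda$ of a 3-CNF formula $\chi$, obtain $\lambda^*$ by replacing its variable $u$ with $\BA u$. Put $\Psi=\emptyset$. For each clause $\lambda_1\lor\lambda_2\lor\lambda_3$ of $\chi$, take a fresh variable $v$ and the clauses
\[
\lambda_1^*\lor\neg\BA v,\qquad v\lor\lambda_2^*\lor b,\qquad v\lor\lambda_3^*\lor\neg b.
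\]
Then $\{b\}$ is a Krom backdoor. If $\lambda_1^*$ is false in a model, then $v$ fails at some time, where $\lambda_2^*$ or $\lambda_3^*$ must hold. So the values of the atoms $\BA u$ satisfy $\chi$.

Conversely, keep a satisfying assignment of $\chi$ constant over time, and let $b$ hold only at time $1$. If $\lambda_1$ is true, let $v$ hold everywhere. Otherwise let $v$ fail at exactly one time: at $0$ if $\lambda_2$ is true, and at $1$ if it is not. This is a model.
\end{proof}

\subsection{Lower bounds for the tractable cases}

We measure how many propositional variables a backdoor of size $k$ can simulate. For case (d) we need the Zimin words $Z_1=1$ and $Z_r=Z_{r-1}\,r\,Z_{r-1}$, where $|Z_r|=2^r-1$.

\begin{lemma}[cf.~\cite{CPRRWZ}]\label{lem:zimin}
The only s-cover of $Z_r$ is $Z_r$.
\end{lemma}
\begin{proof}
This is clear for $r=1$. For $r>1$, an s-cover contains the letter $r$ exactly once, so it has the form $c'\,r\,c''$. Every embedding maps $c'$ into the left copy of $Z_{r-1}$ and $c''$ into the right one. Hence both are s-covers of $Z_{r-1}$, and induction applies.
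\end{proof}

\begin{theorem}\label{thm:lower}
CNF-SAT with $\nu\ge2$ variables reduces in polynomial time to $\Eval(B,H)$ with
\[
\text{(a) } k=\nu,\qquad \text{(b) } k=2\lceil\sqrt\nu\rceil,\qquad \text{(c) } k=\log_2\nu+O(1),\qquad \text{(d) } k=\log_2\log_2\nu+O(1)
\]
in the respective cases of Theorem~\ref{thm:main}. The reduction for (c) also applies to $\Eval^{\{\BA\}}(\HORN)$. Consequently, under SH the lower bounds of Theorem~\ref{thm:main} hold, and the one in (c) holds for $\Eval^{\{\BA\}}(\HORN)$ as well.
\end{theorem}
\begin{proof}
Given the reductions, an algorithm with running time $O^*(g(k))$ would solve CNF-SAT in time $O^*(2^{O(\nu^{1-\varepsilon/2})})$. As $\nu$ is at most the input length, this contradicts SH. Now let $\chi$ be a CNF formula with $\nu$ variables. We add unused variables where convenient, and $\Psi$ is empty unless stated otherwise.

\emph{Case (a).} Take $\Phi=\chi$, and let $X$ contain all variables.

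\emph{Case (b).} Name the variables of $\chi$ as $u_{ij}$ with $1\le i,j\le d=\lceil\sqrt\nu\rceil$, and let $X=\{p_1,\dots,p_d,x_1,\dots,x_d\}$. The clauses $\neg\BA p_i$ and $p_i\lor\BF p_i$ say that $p_i$ fails at exactly one time $t_i$. We read the value of $u_{ij}$ from $x_j$ at time $t_i$. Put $\langle u_{ij}\rangle=\neg p_i\land x_j$ and $\langle\neg u_{ij}\rangle=\neg p_i\land\neg x_j$. Then a literal $\lambda$ is true if and only if $\langle\lambda\rangle$ holds at some time.

Suppose there is an operator $O\in H$. Add $\langle\lambda\rangle\to Oy_\lambda$ for every literal $\lambda$, and $\bigvee_{\lambda\in K}\neg y_{\bar\lambda}$ for every clause $K$ of $\chi$, where $\bar\lambda$ is the complement of $\lambda$. In a model, the variables $y_\lambda$ of all true literals hold together at a sufficiently late time (a sufficiently early one if $O=\BP$). So every $K$ contains a true literal. Conversely, encode a satisfying assignment at the times $t_i=i$, and give $y_\lambda$ the truth value of $\lambda$ at all times.

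Suppose instead there is an operator $O\in B$. Put $\Psi=\{s\}$. Add $\neg z_\lambda\to\langle\lambda\rangle$ for every $\lambda$, and $\neg s\lor\bigvee_{\lambda\in K}\neg Oz_\lambda$ for every $K$. In a model, every $K$ has a literal $\lambda$ for which $z_\lambda$ fails at some time, and this literal is true. Conversely, encode a satisfying assignment at the times $t_i=i$, or $t_i=-i$ if $O=\BP$. Let $s$ hold only at $0$, and let $z_\lambda$ fail exactly where $\langle\lambda\rangle$ holds.

\emph{Case (c).} Choose $O\in H$ and $O'\in B$, and let $k=\lceil\log_2(\nu+1)\rceil$. Index the variables of $\chi$ as $u_a$ by the non-empty letters $a$. For all such $a$ and all clauses $K$ of $\chi$, take
\[
[a]\to Oy_a,\qquad \neg z_a\to[a],\qquad \bigvee_{u_a\in K}\neg O'z_a\ \lor\bigvee_{\neg u_a\in K}\neg y_a .
\]
Only $O$ and $O'$ are used. Given a model, make $u_a$ true if and only if the letter $a$ occurs. If $u_a$ is false, then $z_a$ holds everywhere, and so does $O'z_a$. The variables $y_a$ with $u_a$ true all hold at a common time, as in case (b). At this time, the clause written for $K$ shows that $K$ is satisfied.

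Conversely, given a satisfying assignment, let the trace run periodically through $\emptyset$ and all letters $a$ with $u_a$ true. Give $y_a$ the value of $u_a$ at all times, and let $z_a$ fail exactly where the letter is $a$. If $u_a$ is true, then $O'z_a$ is false everywhere. Hence all clauses hold.

\emph{Case (d).} Let $r=\lceil\log_2(\nu+1)\rceil$, $N=2^r-1$ and $Z=Z_r$. Name the variables of $\chi$ as $u_1,\dots,u_N$, and let $k=\lceil\log_2(2r+1)\rceil$. Identify $2r$ of the letters with the pairs consisting of a \emph{colour} in $\{1,\dots,r\}$ and a \emph{bit}. The other letters are \emph{blank}; there is at least one. Write $Z[j]$ for the colour at position $j$ of $Z$. The set $\Phi$ consists of the following clauses.
\begin{itemize}
\item[(C1)] The clause $f_0$. For $0\le i\le N$ and each non-blank $a$, the clause $f_i\land[a]\to\BF f_j$, where $j$ is the least position greater than $i$ at which $Z$ has the colour of $a$. If there is no such position, the clause has no head.
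\item[(C2)] The clause $g_{N+1}$. For $1\le i\le N+1$ and each non-blank $a$, the clause $g_i\land[a]\to\BP g_j$, where $j$ is the greatest position less than $i$ at which $Z$ has the colour of $a$. Again the clause has no head if there is none.
\item[(C3)] For $1\le j\le N$, the clause $\neg\BA v_j$, and the clauses
\[
f_i\to v_j\quad(j\le i\le N),\qquad g_i\to v_j\quad(1\le i\le j),\qquad [a]\to v_j,
\]
where $a$ ranges over the letters that are blank or have a colour other than $Z[j]$.
\item[(C4)] For every clause $K$ of $\chi$, the clauses $\Avoid(A_1,\dots,A_N)$. Here $A_i$ is the set of non-blank letters whose bit, taken as the value of $u_i$, satisfies no literal of $K$.
\end{itemize}
The formula has polynomial size, and $X$ is a $\HORN(\{\BA\},\{\BF,\BP\})$-backdoor.

Consider a model and any non-blank times $t_1<\dots<t_p$. By induction on $p$, the clauses (C1) imply that their colours embed into $Z$, and that $f_i$ holds at all times after $t_p$, where $i$ is the last position of the leftmost embedding. In particular, there are at most $N$ non-blank times. Let $c$ be the word of their colours.

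Fix a position $j$ of $Z$. By (C3), $v_j$ fails at some time $t$, and this time has colour $Z[j]$. No $f_i$ with $i\ge j$ holds at $t$, so the colours before $t$ embed into $Z[1]\cdots Z[j-1]$. Symmetrically, the colours after $t$ embed into $Z[j+1]\cdots Z[N]$. Thus some embedding of $c$ covers $j$. It follows that $c$ is an s-cover of $Z$, and $c=Z$ by Lemma~\ref{lem:zimin}. So there are exactly $N$ non-blank times, and their bits form an assignment of $u_1,\dots,u_N$. By (C4) and Lemma~\ref{lem:avoid}, this assignment falsifies no clause of $\chi$.

Conversely, take a satisfying assignment. Give each time $t\in\{1,\dots,N\}$ the colour $Z[t]$ and the value of $u_t$ as its bit, and make all other times blank. Let $f_0$ and $g_{N+1}$ hold everywhere. For $1\le i\le N$, let $f_i$, $g_i$ and $v_i$ hold at $t$ exactly when $t>i$, $t<i$ and $t\ne i$, respectively.

If $f_i$ holds at a non-blank time $t$, then $i<t$. So the position $j$ in (C1) exists and satisfies $j\le t$, and $\BF f_j$ holds at $t$. The clauses (C2) hold symmetrically. The variable $v_j$ fails only at time $j$, where none of the premises in (C3) holds. Finally, Lemma~\ref{lem:avoid} extends the interpretation to satisfy (C4).
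\end{proof}

\section{Conclusion}

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
Problem & Meier et al.~\cite{MORS16} & This paper\\\midrule
Horn, directed in bodies only & not considered & FPT (Thm.~\ref{thm:cd})\\
Horn, directed in heads only & not considered & FPT (Thm.~\ref{thm:cd})\\
Horn, $\BA$ & FPT, double exp. & tight under SH (Thm.~\ref{thm:lower})\\
Horn, $\BF$ or $\BP$ & open & NP-c.\ for $k=1$ (Cor.~\ref{cor:open})\\
Horn, $\BF$ and $\BP$ & NP-c.\ for $k=4$ & NP-c.\ for $k=1$ (Cor.~\ref{cor:open})\\
Krom, $\BA$ & NP-c.\ for $k=2$ & NP-c.\ for $k=1$ (Thm.~\ref{thm:krom})\\\bottomrule
\end{tabular}
\caption{Backdoor evaluation before and after. ``Tight'' is meant in the sense of Theorem~\ref{thm:main}(c).}
\end{table}

Unless $\mathrm P=\mathrm{NP}$, evaluation of $\HORN(B,H)$-backdoors is fixed-parameter tractable exactly when the directed operators are confined to one side of the clauses. The number of different directed operators does not affect this border. It does affect the cost: under SH, admitting the second directed operator in heads raises the dependence from a double to a triple exponential when $B=\{\BA\}$.

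Some finer questions remain. Our general bound $2^{O(k^22^k)}$ in case (c) is larger than the bound $2^{2^k+O(k)}$ of Meier et al.\ for $\BA$ alone, and we do not know whether directed operators force this difference. It would also be interesting to find a polarity classification for Krom backdoors, and to identify tractable target classes that admit the next-time operator.

\end{document}
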